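\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newtheorem{remark}[thm]{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ee}{\mathrm{e}}
\DeclareMathOperator{\Cov}{Cov}

\title[Solutions of the max-plus transportation problem]{On the set of solutions of the discrete max-plus transportation problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We describe all the solutions of the discrete max-plus (tropical) transportation problem and study them when the $n\times n$ cost matrix has independent entries with an arbitrary common law. If all the weights of the marginals vanish, the probability that no perfect matching is optimal is at most $(1+o(1))\log^2 n/(2n)$, and this is sharp. For general weights we approximate this probability by an explicit integral and find for which weights it tends to zero whatever the law. For all weights and all laws, with probability tending to one there are at least $\big((1-o(1))\log n/(\ee\log\log n)\big)^{2n}$ reduced optimal plans, which is again sharp. Finally, uniqueness is always exponentially unlikely, and we compute the exact rate for zero weights.
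\end{abstract}

\maketitle

\section{Introduction}

Barrios, Mayorga and Stepanov \cite{BMS} solved the max-plus analogue of the discrete Monge--Kantorovich problem and used their solution to study random costs in the case when all the weights are zero. The purpose of this paper is to make their conclusions sharp and to free them from the restrictions on the weights and on the law of the cost.

\subsection{Motivation of the problem}
In the model of \cite{BMS}, $m$ senders communicate with $n$ receivers. The channel from $i$ to $j$ carries a load $h_{i,j}$ at the price $c_{i,j}+h_{i,j}$. The peak loads $k_i$ of the senders and $l_j$ of the receivers are prescribed, and the highest price is to be made as small as possible. This leads to
\begin{equation}\label{eq:problem}
d_c:=\min\Big\{\max_{i,j}(c_{i,j}+h_{i,j})\colon\ \max_j h_{i,j}=k_i,\ \ \max_i h_{i,j}=l_j\Big\}.
\end{equation}
Since only the most expensive channel matters, an optimal solution leaves much freedom. One would like to know how much, and whether it is enough to give each sender a receiver of its own.

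\subsection{Idempotent interpretation and earlier work}
Problem \eqref{eq:problem} is the Monge--Kantorovich problem written over the semiring $(\mathbb R\cup\{-\infty\},\max,+)$; see \cite{KM} for background. When $\max k_i=\max l_j=0$, the numbers $k_i$ and $l_j$ are the weights of two max-plus probability measures, and the admissible matrices $h$ are the plans between them. The case in which all the weights vanish is called \emph{fundamental}.

Theorem~4.7 of \cite{BMS} constructs an optimal plan by a threshold search, and gives a closed formula for $d_c$ when the weights are distinct. Two conclusions on optimal plans are then drawn in the fundamental case with $m=n\to\infty$. For Bernoulli costs whose smaller value has probability at least $(\log n)/n$, some perfect matching is optimal with probability tending to one \cite[Theorem~5.5]{BMS}. For uniform costs, the probability that there is only one optimal plan with entries in $\{0,-\infty\}$ tends to zero \cite[Theorem~5.7]{BMS}.

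Both rest on the theorem of Bollob\'as and Thomason \cite{BT} that, with probability tending to one, the random bipartite graph process acquires a perfect matching as soon as it loses its last isolated vertex. The same process underlies the work of Pferschy \cite{Pf} and Spivey \cite{Sp} on the moments of the random bottleneck assignment problem. On the deterministic side, the constraints in \eqref{eq:problem} form a max-plus linear system. The description of the solutions of such systems by set covers goes back to Vorobyev and Zimmermann (see \cite{Bu}), and finding a sparsest solution is NP-hard in general \cite{TM}.

\subsection{Our contribution}
We first use set covers to describe all the optimal plans, for any weights (Theorem~\ref{thm:structure}). This step is an elementary adaptation of the classical ideas just mentioned. Our main results concern $n\times n$ cost matrices with independent entries of an arbitrary law $F$, which may depend on $n$.
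\begin{itemize}
\item In the fundamental case, the probability that no perfect matching is optimal is at most
\[
\frac{(\log 2n+\gamma-1)^2+\pi^2/6-1}{2n}+O\Big(\frac{\log^8n}{n^2}\Big),
\]
where $\gamma$ is Euler's constant, with equality for continuous $F$ (Theorem~\ref{thm:fund}). This is also the asymptotic value of the exceptional probability in the Bollob\'as--Thomason theorem.
\item For general weights we approximate the probability that some perfect matching is optimal by an explicit integral (Theorem~\ref{thm:weights}). This yields a necessary and sufficient condition for it to tend to one uniformly in $F$ (Corollary~\ref{cor:criterion}). It need not do so: for $r$ distinct weights of the same growing multiplicity, its infimum over $F$ tends to $1/r$.
\item For all weights and all $F$, with probability tending to one the number of reduced optimal plans is at least
\[
\Big((1-o(1))\frac{\log n}{\ee\log\log n}\Big)^{2n},
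\]
and this is attained in the fundamental case with $F$ continuous (Theorem~\ref{thm:count}). The result of \cite{BMS} provides two optimal plans, not necessarily both reduced.
\item For all weights and all $F$, the probability of a unique reduced optimal plan is exponentially small. The probability considered in \cite[Theorem~5.7]{BMS} is asymptotic to $C\sqrt n\,\rho^n$ with an explicit $\rho=0.2599\ldots$ (Theorem~\ref{thm:unique}).
\end{itemize}

\section{Notation and preliminaries}

The costs are finite and nonnegative. The weights are finite and sorted:
\[
0=k_1\ge\dots\ge k_m,\qquad 0=l_1\ge\dots\ge l_n.
\]
A \emph{plan} is a matrix with entries in $[-\infty,0]$ satisfying the constraints in \eqref{eq:problem}. Its \emph{support} is the set of positions of its finite entries. As in \cite{BMS}, a plan is \emph{reduced} if each finite entry is the strict maximum of its row or of its column.

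We call rows and columns \emph{lines}, and pairs $e=(i,j)$ \emph{cells}. They are the vertices and the edges of the complete bipartite graph $K_{m,n}$, so a set of cells is also a graph. A \emph{perfect matching plan} is a plan whose support is a perfect matching.

The weight $w(v)$ of a line $v$ is the corresponding number $k_i$ or $l_j$. The weight of a cell $e=(i,j)$ is $w(e):=\min(k_i,l_j)$.

\begin{defn}
A cell $e$ of a line $v$ \emph{serves} $v$ if $w(e)=w(v)$. The set of cells serving $v$ is denoted by $S(v)$. A \emph{cover} is a set of cells that meets every $S(v)$. It is \emph{minimal} if none of its proper subsets is a cover.
\end{defn}

Since the weights are sorted, $S(v)$ is a nonempty initial segment of $v$. These are the sets $S_i$ and $T_j$ of \cite{BMS}. For a cover $H$, let $h^H$ be the matrix equal to $w$ on $H$ and to $-\infty$ elsewhere. It is a plan, and we call plans of this form \emph{saturated}. In the fundamental case the saturated plans are those with entries in $\{0,-\infty\}$, and the minimal covers are the spanning forests whose components are stars with at least one edge.

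We write $\#A$ for the cardinality of $A$, and ``a.a.s.'' for ``with probability tending to one as $n\to\infty$''. All asymptotic estimates are uniform in the weights and in the law of the cost.

\section{Reduced plans and the set of all minimizers}

For $u\in\mathbb R$ put $G(u):=\{e\colon w(e)+c_e\le u\}$, and let
\[
G:=G(d_c),\qquad G^=:=\{(i,j)\in G\colon k_i=l_j\}.
\]
A cell of $G$ is \emph{forced} if it is the only cell of $G$ serving some line.

\begin{thm}\label{thm:structure}
For arbitrary weights and costs,
\begin{equation}\label{eq:value}
d_c=\max_v\Big(w(v)+\min_{e\in S(v)}c_e\Big).
\end{equation}
Moreover:
\begin{enumerate}
\item A matrix $h$ is an optimal plan if and only if $h^H\le h\le\min(w,d_c-c)$ entrywise for some cover $H\subset G$.
\item The reduced optimal plans are the plans $h^H$ with $H\subset G$ a minimal cover.
\item The reduced optimal plan is unique if and only if the forced cells form a cover. The saturated optimal plan is unique if and only if $G$ is a minimal cover.
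\item The smallest support of an optimal plan has $m+n-\kappa$ cells, where $\kappa$ is the largest size of a matching in $G^=$. In particular, for $m=n$ an optimal perfect matching plan exists if and only if $G^=$ contains a perfect matching.
\end{enumerate}
\end{thm}

\begin{proof}
Every plan satisfies $h\le w$. If its maximum over a line $v$ is attained at $e$, then $w(v)=h_e\le w(e)\le w(v)$, so $e$ serves $v$ and $h_e=w(e)$. Hence $h$ is a plan if and only if $h^H\le h\le w$ for some cover $H$. Its cost is at most $u$ if and only if also $h\le u-c$, which forces $H\subset G(u)$. Thus a plan of cost at most $u$ exists exactly when $G(u)$ is a cover. This proves \eqref{eq:value} and (1).

By the same observation a reduced plan is saturated. The entry of $h^H$ at $e\in H$ is the strict maximum of a line exactly when $e$ is the only cell of $H$ serving that line. This proves (2).

Every cover in $G$ contains all the forced cells. If they form a cover, it is therefore the only minimal one. Otherwise, any minimal cover in $G$ contains an unforced cell $e$, and the cover $G\setminus\{e\}$ contains another minimal cover. The second claim of (3) holds because saturated optimal plans correspond to covers in $G$.

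For (4) we adapt Gallai's argument \cite{Ga}. A largest matching in $G^=$ serves $2\kappa$ lines. Adding one cell of $G$ for each remaining line gives a cover with at most $m+n-\kappa$ cells. Conversely, given a cover $H\subset G$, assign to each line a cell of $H$ serving it. The cells assigned twice form a matching in $G^=$, so $\#H\ge m+n-\kappa$. Finally, a support meets every line, so for $m=n$ it is a perfect matching exactly when it has $n$ cells.
\end{proof}

Thus $O(mn)$ operations give the optimal cost and the largest optimal plan, and decide both kinds of uniqueness. One bipartite matching computation then gives a sparsest optimal plan.

\begin{example}
Let $k=l=(0,-1)$ and $c=\left(\begin{smallmatrix}0&1\\1&5\end{smallmatrix}\right)$. Then $d_c=0$ and $G=\{(1,1),(1,2),(2,1)\}$. All three cells are forced, so the reduced optimal plan is unique. Since $G^==\{(1,1)\}$, no perfect matching is optimal.
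\end{example}

\section{Perfect matchings for random costs}

From now on $m=n$, and the costs are independent with a common distribution function $F$. We write $L:=\log n$ and assume $n$ large where needed.

\subsection{The random graph process}
Let $\xi_e$ be independent exponential variables of mean one, and let $Q(t):=\inf\{u\colon F(u)\ge1-\ee^{-t}\}$ for $t>0$. Then
\begin{equation}\label{eq:quantile}
Q(t)\le u\iff 1-F(u)\le\ee^{-t},
\end{equation}
so we may take $c_e=Q(\xi_e)$. The function $Q$ is nondecreasing, and it is strictly increasing if $F$ is continuous.

Put $\Gamma_t:=\{e\colon\xi_e\le t\}$, and let $\tau$ be the first time at which $\Gamma_t$ serves every line of weight zero. These lines contribute $Q(\tau)$ to the maximum in \eqref{eq:value}. Since $w\le0$, we obtain
\begin{equation}\label{eq:coupling}
d_c\ge Q(\tau),\qquad \Gamma_\tau\subset G.
\end{equation}
In the fundamental case with $F$ continuous, $G=\Gamma_\tau$.

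Define $t_0<t_1$ by $n\ee^{-nt_0}=6L$ and $t_1=3L/n$. In the fundamental case
\begin{equation}\label{eq:window}
\PP(\tau\le t_0)\le(1-6L/n)^n\le n^{-6},\qquad \PP(\tau>t_1)\le2n^{-2}.
\end{equation}

Our first lemma uses Harris's inequality \cite{Ha}: bounded nondecreasing functions of independent variables are nonnegatively correlated. The comparison of covariances is in the manner of Newman \cite{Ne}.

\begin{lemma}\label{lem:empty}
Mark $a$ rows and $b$ columns of an $A\times B$ array of cells, and let $q=\ee^{-t}$. The probability $P$ that every marked line of the array meets $\Gamma_t$ satisfies
\[
0\le P-(1-q^B)^a(1-q^A)^b\le ab\,q^{A+B-1}t.
\]
\end{lemma}

\begin{proof}
Let $W_1$ and $W_2$ count the marked rows and the marked columns missing $\Gamma_t$, and let $J_i=\min(W_i,1)$. The difference in question is $\Cov(J_1,J_2)$. The variables $J_i$ and $W_i-J_i$ are nondecreasing in $\xi$, whence
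\[
0\le\Cov(J_1,J_2)\le\Cov(W_1,W_2)=ab\,q^{A+B-1}(1-q).
\]
It remains to use $1-q\le t$.
\end{proof}

Next we count violations of Hall's condition, following Erd\H{o}s and R\'enyi \cite{ER}. An \emph{$\ell$-obstruction} in a subgraph of $K_{n,n}$ is a set $K$ of $\ell$ parallel lines having exactly $\ell-1$ neighbors, each adjacent to at least two members of $K$. By the union bound, the probability that $\Gamma_u$ has an $\ell$-obstruction for some $u\in[t,t']$ is at most
\[
b_\ell(t,t'):=2\binom n\ell\binom n{\ell-1}\Big(\binom\ell2t'^2\Big)^{\ell-1}\ee^{-t\ell(n-\ell+1)}.
\]

\begin{lemma}\label{lem:hall}
A spanning subgraph of $K_{n,n}$ with no isolated vertex and no perfect matching has an $\ell$-obstruction with $2\le\ell\le(n+1)/2$. With $\ell$ restricted to this range,
\[
\sum_{\ell\ge2}b_\ell(t_0,t_1)=O(L^4/n),\qquad\sum_{\ell\ge3}b_\ell(t_0,t_1)=O(L^7/n^2).
\]
\end{lemma}

\begin{proof}
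Take a smallest set $K$, on either side, with fewer than $\ell:=\#K$ neighbors. Then $\ell\ge2$. The set $K$ is an obstruction, since otherwise one could delete a member and still violate Hall's condition. The $n-\ell+1$ lines of the other side that are not adjacent to $K$ have at most $n-\ell$ neighbors, so $\ell\le n-\ell+1$.

From $\binom n{\ell-1}\le\frac{2\ell}n\binom n\ell$ and $\binom n\ell\le(\ee n/\ell)^\ell$ we get
\[
b_\ell(t_0,t_1)\le\frac n{L^2}\Big[9\ee^2L^2(6L/n)^{1-\ell/n}\Big]^\ell.
\]
For $\ell\le n/L$ the bracket is $O(L^3/n)$, and summing a geometric series gives the stated bounds. For larger $\ell$ the bracket is at most $n^{-1/3}$, so these terms add up to at most $n^2\ee^{-n/3}$.
\end{proof}

\subsection{The fundamental case}
For zero weights, let $\varepsilon_n$ be the probability that $\Gamma_\tau$ contains no perfect matching. It does not depend on $F$.

\begin{thm}\label{thm:fund}
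In the fundamental case, for every $F$, the probability that there is no optimal perfect matching plan is at most $\varepsilon_n$, with equality if $F$ is continuous. Furthermore,
\[
\varepsilon_n=\frac{(\log 2n+\gamma-1)^2+\pi^2/6-1}{2n}+O\Big(\frac{\log^8n}{n^2}\Big).
\]
\end{thm}

\begin{proof}
The first claim follows from \eqref{eq:coupling} and Theorem~\ref{thm:structure}(4).

A $2$-obstruction is a pair of lines of degree one with a common neighbor. Let $Z$ be the number of $2$-obstructions in $\Gamma_\tau$ if $\tau\in[t_0,t_1]$, and let $Z=0$ otherwise. By \eqref{eq:window} and Lemma~\ref{lem:hall},
\[
\varepsilon_n=\PP(Z\ge1)+O(L^7/n^2).
\]

\emph{Step 1: passing to the expectation.} We have $0\le\EE Z-\PP(Z\ge1)\le\EE\binom Z2$. Two intersecting $2$-obstructions consist of three parallel lines of degree one with a common neighbor. Two disjoint ones consist of four lines of degree one. Their four edges are distinct, because the common neighbor of a pair has degree at least two, and the four lines contain at least $4n-8$ other cells. The edges involved have $\xi_e\le t_1$ and the other cells have $\xi_e>t_0$. Therefore
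\[
\EE\binom Z2=O\big(n^4t_1^3\ee^{-3(n-1)t_0}+n^6t_1^4\ee^{-(4n-8)t_0}\big)=O(L^8/n^2).
\]

\emph{Step 2: removing the stopping time.} Fix rows $1,2$ and column $1$. Let $\eta=\max(\xi_{1,1},\xi_{2,1})$, and let $\zeta$ be the least of the other $2(n-1)$ variables in these two rows. In the array formed by rows $3,\dots,n$, let $\sigma$ be the first time at which all the rows, and all the columns but the first, meet $\Gamma_t$. The variables $\eta,\zeta,\sigma$ are independent. Put $M=\max(\eta,\sigma)$.

The set $\Gamma_M$ meets every line, so $\tau\le M$. If $\tau<\zeta$, then in $\Gamma_\tau$ rows $1,2$ are adjacent only to column $1$, which gives $\eta,\sigma\le\tau$ and so $\tau=M$. Hence, almost surely, rows $1,2$ form an obstruction in $\Gamma_\tau$ with neighbor column $1$ if and only if $M<\zeta$, and in that case $\tau=M$. By symmetry,
\[
\EE Z=n^2(n-1)\,\PP(M<\zeta,\ t_0\le M\le t_1).
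\]
Replacing the condition $t_0\le M\le t_1$ by $t_0\le\zeta\le t_1$ changes this event only when $M<t_0$ or $\zeta>t_1$. These have probabilities at most $(1-6L/n)^{n-2}$ and $\ee^{-2(n-1)t_1}$, both $O(n^{-6})$. Thus
\[
\EE Z=2n^2(n-1)^2\int_{t_0}^{t_1}\ee^{-2(n-1)t}(1-\ee^{-t})^2\,\PP(\sigma\le t)\,dt+O(n^{-3}).
\]

\emph{Step 3: the integral.} On $[t_0,t_1]$ both $t$ and $\ee^{-nt}$ are $O(L/n)$, so Lemma~\ref{lem:empty} gives
\begin{align*}
\PP(\sigma\le t)&=(1-\ee^{-nt})^{n-2}(1-\ee^{-(n-2)t})^{n-1}+O(L^3/n)\\
&=\exp(-2n\ee^{-nt})+O(L^3/n).
\end{align*}
The remaining factors equal $2n^4t^2\ee^{-2nt}(1+O(L/n))$, and their integral is $O(n^3t_1^2\ee^{-2nt_0})=O(L^4/n)$. The substitution $x=2n\ee^{-nt}$ now yields
\[
\EE Z=\frac1{2n}\int_{2/n^2}^{12L}x\ee^{-x}\log^2\frac{2n}x\,dx+O(L^7/n^2).
\]
Extending the integral to $(0,\infty)$ does not affect the error term. Under the probability density $x\ee^{-x}$, the variable $\log x$ has mean $1-\gamma$ and variance $\pi^2/6-1$. This gives the formula.
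\end{proof}

\subsection{Arbitrary weights}
By Theorem~\ref{thm:structure}(4), or by \cite[Proposition~4.11]{BMS}, an optimal perfect matching can exist only if $k_i=l_i$ for all $i$. We assume this throughout the present subsection. Let $0=\lambda_1>\dots>\lambda_r$ be the distinct values of the $k_i$, and let $n_1,\dots,n_r$ be their multiplicities. The cells with $k_i=l_j=\lambda_s$ form the $s$-th \emph{block}, a square of side $n_s$.

Since $r$ is arbitrary, we need an estimate for one block with a relative error. For $q=\ee^{-t}\in[0,1]$, let $\phi_n(q)$ and $\chi_n(q)$ be the probabilities that $\Gamma_t\subset K_{n,n}$ contains a perfect matching and that it meets every line, respectively. Put $\psi_n(q):=(1-q^n)^{2n}$. The next lemma is a quantitative bipartite counterpart of a result of Alon and Krivelevich \cite{AK}.

\begin{lemma}\label{lem:relative}
Uniformly in $q\in[0,1]$,
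\[
|\phi_n(q)-\psi_n(q)|+|\chi_n(q)-\psi_n(q)|=O(L^4/n)\,(1-\psi_n(q)).
\]
\end{lemma}

\begin{proof}
For $q=0$ all three functions equal one. For $t\le t_0$ all three are at most $n^{-6}$, and the claim follows. Let $t_0<t<\infty$ and $x:=nq^n<6L$. Since $1-\psi_n\ge1-\ee^{-2x}\ge\frac12\min(1,x)$, we have $x\le12L(1-\psi_n)$. It therefore suffices to bound the left side by $x\cdot O(L^3/n)$.

By Lemma~\ref{lem:empty},
\[
0\le\chi_n-\psi_n\le x\,nt\ee^{-(n-1)t}\le x\,nt_0\ee^{-(n-1)t_0}=x\cdot O(L^2/n).
\]
As a function of $t$, the ratio $b_\ell(t,t)/x$ is a constant multiple of $(t^2\ee^{-t(n-\ell)})^{\ell-1}$. It decreases for $t\ge t_0$ when $2\le\ell\le(n+1)/2$. Hence Lemma~\ref{lem:hall} gives
\[
0\le\chi_n-\phi_n\le\sum_\ell b_\ell(t,t)\le\frac x{6L}\sum_\ell b_\ell(t_0,t_1)=x\cdot O(L^3/n).\qedhere
\]
\end{proof}

Let $P_F$ be the probability that an optimal perfect matching plan exists. Introduce the distribution functions $\Psi_s(u):=\psi_{n_s}(1-F(u-\lambda_s))$ and the number
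\[
I:=\int_0^\infty\prod_{s=2}^r(1-\ee^{-n_st})^{2n_s}\;d\big[(1-\ee^{-n_1t})^{2n_1}\big],
\]
which depends only on the multiplicities.

\begin{thm}\label{thm:weights}
The following estimates hold with absolute implied constants.
\begin{enumerate}
\item If $n_*:=\min_sn_s\ge2$, then for every $F$,
\[
P_F=\int_{\mathbb R}\prod_{s=2}^r\Psi_s\;d\Psi_1+O(1/\log n_*).
\]
\item If $n_1\ge2$, then, whatever the other multiplicities,
\[
\inf_FP_F=I+O(1/\log n_1).
\]
\end{enumerate}
\end{thm}

\begin{proof}
We may assume that $n_*$ is large in (1) and that $n_1$ is large in (2). The time $\tau$ depends only on the first block, so the preceding estimates apply to it with $n_1$ in place of $n$. In this proof $t_0$ is also taken for $n_1$.

\emph{Step 1: the first block determines the cost.} If $\Gamma_\tau$ is a cover, then $d_c=Q(\tau)$ by \eqref{eq:value}. A row or column of index $j>n_1$ is served by at least $j$ cells, none of them in the first block. Given $\tau$, the probability that $\Gamma_\tau$ is not a cover is thus at most
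\[
2\sum_{j>n_1}\ee^{-j\tau}\le2\ee^{-n_1\tau}/\tau.
\]
Now $\tau$ is at least each of the $n_1$ row minima of $\xi$ in the first block. Hence $\ee^{-n_1\tau}$ is at most a minimum of $n_1$ independent variables uniform on $[0,1]$, and $\EE\ee^{-n_1\tau}\le1/n_1$. With \eqref{eq:window} this gives
\[
\PP(d_c\ne Q(\tau))\le n_1^{-6}+\frac2{n_1t_0}=O(1/\log n_1).
\]

\emph{Step 2: the other blocks.} Suppose that $d_c=Q(\tau)$ and that $\Gamma_\tau$ contains a perfect matching of the first block. By Theorem~\ref{thm:structure}(4), an optimal perfect matching then exists if and only if each block $s\ge2$ has a perfect matching of cells with $c_e\le Q(\tau)-\lambda_s$. Set
\[
q_s(t):=1-F(Q(t)-\lambda_s).
\]
The blocks are independent, so Step~1 and Theorem~\ref{thm:fund} give
\begin{equation}\label{eq:product}
P_F=\EE\prod_{s\ge2}\phi_{n_s}(q_s(\tau))+O(1/\log n_1).
\end{equation}

\emph{Step 3: comparison of products.} If $a_s,a_s'\in[0,1]$ and $|a_s'-a_s|\le\delta(1-a_s)$ with $\delta\le1/2$, then $|\prod a_s'-\prod a_s|\le2\delta$. Indeed, put $y_s=a_s+z(a_s'-a_s)$ for $z\in[0,1]$. Then $1-a_s\le2(1-y_s)$, and
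\[
\Big|\frac d{dz}\prod_sy_s\Big|\le2\delta\sum_s(1-y_s)\prod_{s'\ne s}y_{s'}\le2\delta,
\]
the last sum being the probability that exactly one of some independent events fails. By Lemma~\ref{lem:relative}, we may therefore replace $\phi$ by $\psi$ in \eqref{eq:product} with an error $O(\log^4n_*/n_*)$.

Let $\tilde\tau$ have distribution function $\psi_{n_1}(\ee^{-t})$. That of $\tau$ is $\chi_{n_1}(\ee^{-t})$, and the two differ by $O(\log^4n_1/n_1)$ uniformly. The function $t\mapsto\prod_{s\ge2}\psi_{n_s}(q_s(t))$ is monotone with values in $[0,1]$, so replacing $\tau$ by $\tilde\tau$ changes its expectation by at most this amount. By \eqref{eq:quantile}, $Q(\tilde\tau)$ has distribution function $\Psi_1$. This proves (1).

\emph{Step 4: the worst law.} We have $q_s(t)\le\ee^{-t}$ by \eqref{eq:quantile}. For the exponential law of mean $K$, moreover, $q_s(t)=\ee^{-t+\lambda_s/K}\to\ee^{-t}$ as $K\to\infty$. Each $\phi_{n_s}$ is continuous and nonincreasing, so \eqref{eq:product} gives
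\[
\inf_FP_F=\EE\prod_{s\ge2}\phi_{n_s}(\ee^{-\tau})+O(1/\log n_1).
\]
On the other hand, $I=\EE\prod_{s\ge2}\psi_{n_s}(\ee^{-\tilde\tau})$. If $n_*\ge\sqrt{n_1}$, the two expectations differ by $O(\log^4n_1/\sqrt{n_1})$, as in Step~3. Otherwise $n_s<\sqrt{n_1}$ for some $s\ge2$. Both $\phi_{n_s}(\ee^{-t})$ and $\psi_{n_s}(\ee^{-t})$ are at most $1-\ee^{-n_st}\le n_st$, and each of $\tau,\tilde\tau$ exceeds $3(\log n_1)/n_1$ with probability at most $2n_1^{-2}$. Both expectations are then $O(\log n_1/\sqrt{n_1})$. This proves (2).
\end{proof}

\begin{cor}\label{cor:criterion}
Along a sequence of problems with $n_1\ge3$, one has $\inf_FP_F\to1$ if and only if $n_1\to\infty$ and
\[
\Sigma(x):=\sum_{s=2}^rn_s\Big(\frac x{n_1}\Big)^{n_s/n_1}\to0\qquad\text{for every fixed }x>0.
\]
\end{cor}

\begin{proof}
Take $F$ uniform on $[0,|\lambda_2|]$, or on $[0,1]$ if $r=1$. Then $d_c=Q(\tau)$ by \eqref{eq:value}, so $P_F\le1-\varepsilon_{n_1}$. For $n\ge3$ we have $\varepsilon_n>0$, since with positive probability $\Gamma_\tau$ consists of the cells $(1,j)$ and $(j,1)$, $j\ge2$. Hence $n_1\to\infty$ is necessary.

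Assume now that $n_1\to\infty$. The variable $W=n_1\ee^{-n_1\tilde\tau}$ satisfies $\PP(W\ge x)=(1-x/n_1)^{2n_1}\to\ee^{-2x}$, and
\[
I=\EE\,\Pi(W),\qquad\Pi(x):=\prod_{s\ge2}\big(1-(x/n_1)^{n_s/n_1}\big)^{2n_s}.
\]
As $\Pi$ is nonincreasing, $I\to1$ if and only if $\Pi(x)\to1$ for every $x>0$. It remains to note that $1-2\Sigma\le\Pi\le\ee^{-2\Sigma}$.
\end{proof}

\begin{example}
If $n_1=\dots=n_r$, then $I=1/r$. If $r=2$, $n_1\to\infty$ and $(n_2/n_1-1)\log n_1\to y\in\mathbb R$, then $\Pi(x)\to\exp(-2x\ee^{-y})$, so that
\[
\inf_FP_F\to\frac1{1+\ee^{-y}}.
\]
Thus a change of relative size $1/\log n_1$ in one multiplicity alters the limit.
\end{example}

\section{Number and uniqueness of solutions for random costs}

In this section the weights $k_i$ and $l_j$ are again arbitrary and unrelated. We denote by $N$ the number of reduced optimal plans, that is, of minimal covers contained in $G$.

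\subsection{The number of reduced minimizing plans}

\begin{thm}\label{thm:count}
Fix $\varepsilon>0$. Uniformly over all weights and all $F$, a.a.s.
\[
N^{1/(2n)}\ge(1-\varepsilon)\frac{\log n}{\ee\log\log n}.
\]
In the fundamental case with $F$ continuous, a.a.s.\ also
\[
N^{1/(2n)}\le(1+\varepsilon)\frac{\log n}{\ee\log\log n}.
\]
\end{thm}

For the lower bound we attach almost all the lines to a small set $C$ of lines. Say that a cell of a line $v$ \emph{leads to $C$} if the other line through it belongs to $C$. Let $D(v)$ be the number of cells of $G\cap S(v)$ leading to $C$.

\begin{lemma}\label{lem:count}
If at most $z$ lines have $D(v)=0$, and at least $\ell$ lines outside $C$ have $D(v)\ge K\ge1$, then $N\ge K^{\ell-z}$.
\end{lemma}

\begin{proof}
We choose for every line $v$ a cell $e_v\in G\cap S(v)$, leading to $C$ whenever $D(v)\ge1$. First fix the choices for the lines with $D(v)=0$. Let $U$ be the set of lines outside $C$ that have $D(v)\ge K$ and contain none of these fixed cells. Then $\#U\ge\ell-z$. Fix also the choices for all the other lines outside $U$.

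There remain at least $K^{\#U}$ choices on $U$, and each produces a cover in $G$. In this cover a line $v\in U$ contains no cell but $e_v$. Any minimal subcover must therefore keep $e_v$ for all $v\in U$, and it determines these cells. So different choices give different minimal covers.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
\emph{Lower bound.} Fix $\delta\in(0,1/4)$ and put $\alpha=1/\log L$. Let $a$ rows and $b$ columns have weight zero; by symmetry, assume $a\le b$. Choose parameters $g,t,K$ as follows:
\[
\begin{array}{llll}
\text{(i) if }a\ge n/L^4\colon& g=\min(a,\lceil\alpha n\rceil),& t=(1-\delta)L/a,& K=(1-2\delta)\alpha L;\\[2pt]
\text{(ii) if }a<n/L^4\colon& g=\lceil\alpha n\rceil,& t=L^3/n,& K=L^{5/2}.
\end{array}
\]
Each of the $b$ columns of weight zero is served by $a$ cells, so $\PP(\tau\le t)\le(1-\ee^{-at})^b$. This is at most $\exp(-n^\delta/L^4)$ in case (i), and at most $at\le1/L$ in case (ii). By \eqref{eq:coupling}, a.a.s.\ $\Gamma_t\subset G$.

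Let $C$ consist of the first $g$ rows and the first $g$ columns. Call a line $v$ \emph{wide} if $\#S(v)\ge g$. If $v$ is not wide, all the cells of $S(v)$ lead to $C$, and $D(v)\ge1$ because $G$ is a cover.

If $v$ is wide, the number of cells of $\Gamma_t\cap S(v)$ leading to $C$ is binomial with mean $g(1-\ee^{-t})$. This mean is at least $(1-\delta-o(1))\alpha L$ in case (i), since $g/a\ge\alpha$, and it is $(1+o(1))\alpha L^3$ in case (ii). By Chebyshev's inequality the number is less than $K$ with probability $O_\delta(1/(\alpha L))$. By Markov's inequality, a.a.s.\ at most $n/\sqrt L$ wide lines have $D(v)<K$. If $\ell_0$ wide lines lie outside $C$, Lemma~\ref{lem:count} thus gives a.a.s.
\[
N\ge K^{\ell_0-2n/\sqrt L}.
\]

In case (i) every line is wide, so the exponent is at least $2n(1-\alpha-o(\alpha))$. Since $\alpha\log K\to1$,
\[
N^{1/(2n)}\ge(1-o(1))\frac K\ee=(1-2\delta-o(1))\frac L{\ee\log L}.
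\]
In case (ii) all the columns of index greater than $g$ are wide if $k_g\ge l_g$, and all such rows are wide otherwise. Hence $\ell_0\ge n-g$ and $N^{1/(2n)}\ge L^{5/4-o(1)}$, which is larger still. Taking $\delta$ small proves the lower bound.

\emph{Upper bound.} Put $\Delta=L+\log L$ and $t=\Delta/n$. Now $G=\Gamma_\tau$, and $\PP(\tau>t)\le2n\ee^{-nt}=2/L$. So it suffices to count the minimal covers in $\Gamma_t$.

Choose a center in each star of such a cover, say $i$ rows and $j$ columns in all. The cover is determined by the centers and by the center to which each other line is attached. The expected number of minimal covers in $\Gamma_t$ is therefore at most
\[
\sum_{i,j=0}^n\binom ni\binom nj(jt)^{n-i}(it)^{n-j}
=\sum_{i,j=0}^n\binom ni\binom nj\big[\Delta^{2-x-y}y^{1-x}x^{1-y}\big]^n,
\]
where $x=i/n$, $y=j/n$ and $0^0=1$. Let $\eta=(\log\Delta)^{-1/2}$. A term with $\max(x,y)>\eta$ is at most $(4\Delta^{2-\eta})^n$, and $\Delta^{-\eta}=o((\log\Delta)^{-2})$. If $x,y\le\eta$, the binomial coefficients are $\ee^{o(n)}$, and the bracket is at most the square of
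\[
\Delta\max_{x\ge0}x^{1-\eta}\Delta^{-x}=\Delta\Big(\frac{1-\eta}{\ee\log\Delta}\Big)^{1-\eta}=(1+o(1))\frac L{\ee\log L}.
\]
The expectation is thus at most $((1+o(1))L/(\ee\log L))^{2n}$, and Markov's inequality completes the proof.
\end{proof}

\begin{remark}
In the setting of the upper bound, the expected number of perfect matchings in $\Gamma_t$ is at most $n!\,t^n=((1+o(1))L/\ee)^n$. So a.a.s.\ at most $N^{1/2+o(1)}$ of the $N$ reduced optimal plans are perfect matchings.
\end{remark}

\subsection{The probability of uniqueness}
Let $\beta$ be the positive root of
\begin{equation}\label{eq:beta}
(1+\beta)^2=\frac2{\ee^\beta-1}+\frac1{(\ee^\beta-1)^2}.
\end{equation}
It exists and is unique, since the left side increases while the right side decreases from $\infty$ to $0$. Set
\[
\theta:=\beta(1+\beta)(\ee^\beta-1),\qquad\rho:=(\theta/\beta)^2\ee^{-2\theta}.
\]
Numerically, $\beta=0.7050\ldots$, $\theta=1.2308\ldots$ and $\rho=0.2599\ldots$

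\begin{thm}\label{thm:unique}
\leavevmode
\begin{enumerate}
\item There is $n_0$ such that $\PP(N=1)\le0.97^n$ for all $n\ge n_0$, all weights and all $F$.
\item In the fundamental case, the probability that there is a unique optimal plan with entries in $\{0,-\infty\}$ takes the same value $u_n$ for all continuous $F$, and is at most $u_n$ for every $F$. For some constant $C>0$,
\[
u_n=(C+o(1))\sqrt n\,\rho^n.
\]
\end{enumerate}
\end{thm}

\begin{proof}
(1) A binomial variable with $j$ trials equals one with probability at most $(1-1/j)^{j-1}$, and this bound decreases to $1/\ee$. Since $2\sqrt{\ee^{-1}(1-\ee^{-1})}<0.965$, we can fix $g$ such that $p:=(1-1/g)^{g-1}$ satisfies $p<1/2$ and $2\sqrt{p(1-p)}<0.965$. Again call $v$ wide if $\#S(v)\ge g$. By symmetry, assume $k_g\ge l_g$.

Suppose that $N=1$. By Theorem~\ref{thm:structure}(3), each column $j>g$ is served by a cell $e_j$ which is the only cell of $G$ serving some line $v_j$. This line is either column $j$ or a row of weight $l_j$, and in both cases it is wide. The lines $v_j$ are distinct, since $v_j$ determines $e_j$ and hence $j$. Thus at least $n-g$ wide lines are served by exactly one cell of $G$.

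By \eqref{eq:value}, $G=G(w(e)+c_e)$ for some cell $e$. Fix $e$, condition on $c_e$, and put $u=w(e)+c_e$. For a line $v$ not containing $e$, the number $\#(S(v)\cap G(u))$ is binomial with $\#S(v)$ trials. These numbers are independent over the rows, and also over the columns. If $N=1$ and $G=G(u)$, then at least $(n-g-2)/2$ wide rows, or that many wide columns, avoid $e$ and have this number equal to one.

Let $B$ be binomial with parameters $n$ and $p$. Summing over $e$ and applying Markov's inequality to $((1-p)/p)^B$, we get
\[
\PP(N=1)\le2n^2\,\PP\Big(B\ge\frac{n-g-2}2\Big)=O\Big(n^2\big(2\sqrt{p(1-p)}\big)^n\Big).
\]
This proves (1).

(2) Let $u_n$ be the probability that $\Gamma_\tau$ is a minimal cover. If $G$ is a minimal cover, then the cover $\Gamma_\tau\subset G$ equals $G$. For continuous $F$ the two always coincide. The first claim therefore follows from Theorem~\ref{thm:structure}(3).

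A given minimal cover $H$ equals $\Gamma_\tau$ exactly when its cells carry the $\#H$ smallest values of $\xi$. If $H$ has $j$ stars, then $1\le j\le n$ and $\#H=2n-j$. The exponential generating function of a star, with $x$ marking rows and $y$ marking columns, is
\[
\Phi(x,y)=x(\ee^y-1)+y(\ee^x-1)-xy.
\]
Consequently,
\[
u_n=\sum_{j=1}^nT_j,\qquad T_j:=\frac{n!^2}{j!}\binom{n^2}{2n-j}^{-1}[x^ny^n]\,\Phi(x,y)^j.
\]

Put $\omega=2-\theta\in(0,1)$. Equation \eqref{eq:beta} says that $\theta^2=\beta^2(2\ee^\beta-1)$, so
\[
\beta\,\partial_x\Phi(\beta,\beta)=\theta,\qquad\Phi(\beta,\beta)=2\theta-\beta^2(2\ee^\beta-1)=\omega\theta.
\]
Thus $\Phi(\beta x,\beta y)/(\omega\theta)$ is the probability generating function of a random vector in $\mathbb Z^2$ with mean $(1/\omega,1/\omega)$. If $Y_j$ is the sum of $j$ independent copies of this vector, then
\[
[x^ny^n]\,\Phi^j=(\omega\theta)^j\beta^{-2n}\,\PP(Y_j=(n,n)).
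\]
We use Stirling's formula and the estimate
\[
\binom{n^2}{i}=\frac{n^{2i}}{i!}\exp\Big(-\frac{i^2}{2n^2}+O(1/n)\Big),\qquad i\le2n.
\]
With $z=j/n$, they give
\begin{equation}\label{eq:Tj}
T_j=\ee^{O(1/j)}\,2\pi n\sqrt{\frac{2-z}z}\;\ee^{(2-z)^2/2}\,\ee^{nf(z)}\,\PP(Y_j=(n,n)),
\end{equation}
where
\[
f(z)=(2-z)\log(2-z)-z\log z+2z-4+z\log(\omega\theta)-2\log\beta.
\]
Since $f'(z)=\log\frac{\omega\theta}{z(2-z)}$, the only maximum point of $f$ on $[0,1]$ is $\omega$. Moreover $f(\omega)=\log\rho$ and $f''(\omega)=1/\theta-1/\omega<0$. Hence $f(z)\le\log\rho-b(z-\omega)^2$ on $[0,1]$ for some $b>0$.

The summands of $Y_j$ have finite second moments and take each of the values $(1,1)$, $(1,2)$, $(2,1)$ with positive probability. So the local limit theorem on $\mathbb Z^2$ \cite[\S22]{BR} applies. It states that
\[
\sup_{x\in\mathbb Z^2}\Big|j\,\PP(Y_j=x)-\varphi\Big(\frac{x-\EE Y_j}{\sqrt j}\Big)\Big|\to0,
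\]
where $\varphi$ is the centered Gaussian density with the covariance of one summand. In particular, $\PP(Y_j=(n,n))=O(1/j)$.

By \eqref{eq:Tj}, the terms with $j<\omega n/2$ add up to $o(\rho^n)$. For the others, write $j=\omega n+y\sqrt n$. Then $T_j/\rho^n=O(\ee^{-by^2})$. Also $T_j/\rho^n=C_1\ee^{-C_2y^2}+o(1)$ uniformly for bounded $y$, with constants $C_1,C_2>0$. By dominated convergence,
\[
\frac{u_n}{\sqrt n\,\rho^n}\to\int_{\mathbb R}C_1\ee^{-C_2y^2}\,dy=:C>0.\qedhere
\]
\end{proof}

\begin{remark}
Uniqueness of the saturated optimal plan implies $N=1$. So part (2) shows that the bound in part (1) cannot be made superexponential. We have not determined the best base in part (1).
\end{remark}

\end{document}
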